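# Sliced decision diagrams: a canonical generalization of TDD and algebraic TDD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree Decision Diagrams (TDD) and their algebraic version (ATDD) have canonical minimal forms and support the queries and transformations of OBDD. We introduce *sliced diagrams*, which are exponentially more succinct than both. For every vtree on $n$ variables, they have a canonical minimal form computable in polynomial time, and they polynomially simulate the TDD, structured d-DNNF and ATDD respecting that vtree. They support the standard queries, apply, negation, singleton forgetting, and conditioning on $O(n/\log n)$ variables at once. Conditioning on more variables is also tractable, but changes the underlying structure. For every fixed $\varepsilon>0$ and every vtree, some CNF formula compiles bottom-up into a sliced diagram in polynomial time, although its ATDD and structured DNNF have size $2^{\Omega(n^{1-\varepsilon})}$ on all vtrees. The bound becomes $2^{\Omega(n)}$ if we start from a linear or complete vtree. We also give a subclass of structured d-DNNF that is exponentially more succinct than TDD, has canonical forms of minimum size, and keeps these operations with no restriction on conditioning.

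## 1 Introduction

Knowledge compilation looks for representations of Boolean functions that are small and still easy to work with [9]. A bottom-up compiler needs two things from such a representation. It must combine two functions efficiently, which is the *apply* operation. It must also remove the redundancy that apply creates, ideally by computing a *canonical minimal form*. OBDD offer both. SDD can be exponentially smaller than OBDD [3], but their canonical form is neither minimal nor polynomially closed under apply [15].

Capelli, Choi, Mengel, Muñoz and Van den Broeck [7] proved that both features survive when the variable order is replaced by a vtree. Their Tree Decision Diagrams can be minimized into a canonical form in polynomial time. They support the standard queries, as well as conditioning on a variable, singleton forgetting, binary conjunction and disjunction, and negation. They can be quasi-polynomially smaller than OBDD.

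Berkholz, Micun and Razgon [1] showed that the gain is never more than quasi-polynomial, and asked for a structured format with canonical minimal forms and an exponential gain. De Colnet and Szeider [8] obtained an exponential gain by allowing rational coefficients. Their algebraic TDD keep the properties above, simulate structured d-DNNF, and are quasi-polynomially separated from them. To our knowledge, no more succinct language with these properties was known.

In this paper, we obtain an exponential gain over ATDD while keeping canonicity, minimality and all the operations just listed. We cut a function into *slices* according to the number of ones in the assignment, and represent each slice on its own vtree. The difficulty is to choose these vtrees. Changing a variable moves an assignment to a neighbouring slice, so conditioning and forgetting need neighbouring vtrees to be similar. To simulate ATDD on a given vtree $T$, every one of them must accommodate all functions that are easy for $T$. Yet no single vtree should be able to replace them all. We show that the three requirements can be met together for every $T$.

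There is one price. With the structure fixed, we can condition on $O(n/\log n)$ variables at once, whereas TDD and ATDD allow any number. Longer terms are handled in polynomial time too, but the result uses a different sequence of vtrees. We also give a second language, with no such restriction, that is exponentially more succinct than TDD. It does not go beyond ATDD, but it answers the question of [1] inside structured d-DNNF.

Using different variable orders on different parts of the input space is an old idea. It underlies partitioned OBDD [13, 2] and graph-driven FBDD [11, 14], which are canonical once the partition or the graph is fixed. In these models, replacing or quantifying one variable can cause an exponential blow-up; see [16]. Splitting by Hamming weight is the usual way of representing the hidden weighted bit function [3, 16]. We treat each individual slice with the algorithms of [8]. Our contribution is a sequence of vtrees that avoids the blow-up and still gives an exponential gain.

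Section 2 collects the tools we use. Section 3 defines sliced diagrams, states the main theorem and constructs the vtrees. Sections 4 and 5 treat transformations and canonicity, and Section 6 treats bottom-up compilation. Section 7 contains the simulations, the separations and the second language. Two statements, marked $(\star)$, are proved in the appendix.

## 2 Preliminaries

**Assignments and functions.** Let $X$ be a set of $n\ge2$ variables and $2^X$ the set of its assignments. We write $|\tau|$ for the number of ones in an assignment $\tau$. Boolean functions are viewed as $0/1$-valued functions into $\mathbb Q$. Logarithms are binary.

For $D\subseteq X$ and $\tau\in2^D$, the conditioned function $f[\tau]$ has variables $X\setminus D$. We write $f\langle\tau\rangle$ for the same function viewed over all of $X$. The *term* $\mathbf 1_\tau$ accepts the extensions of $\tau$. The *counter* $E^D_j$ accepts the assignments with exactly $j$ ones in $D$, and $E_j=E^X_j$.

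**Vtrees and cuts.** A vtree $T$ is a rooted ordered binary tree whose leaves are the variables. Its *cuts* are the sets $X_t$ of variables below a node $t$. It is *linear* if every internal node has a leaf child, and *complete* if all leaves have the same depth. Deleting the variables of $D\ne X$ and suppressing superfluous nodes gives the vtree $T\setminus D$, whose cuts are the nonempty sets $X_t\setminus D$.

For $Y\subseteq X$, let $\lambda_T(Y)$ be the least number of edges whose deletion disconnects $Y$ from $X\setminus Y$ in $T$. Cuts have $\lambda_T\le1$. We use two facts.

- If $Y$ is a Boolean combination of $Y_1,\dots,Y_k$, then $\lambda_T(Y)\le\sum_i\lambda_T(Y_i)$. Indeed, we can delete the edges for all the $Y_i$.
- Every $Y$ is a Boolean combination of $\lambda_T(Y)$ cuts. Indeed, the cuts below the deleted edges determine the component of each leaf.

**Ranks.** Let $\mathrm{rk}_Y(f)$ be the rank of the matrix with entries $f(\tau\times\sigma)$, where $\tau\in2^Y$ and $\sigma\in2^{X\setminus Y}$. We have
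$$\mathrm{rk}_Y(f+g)\le \mathrm{rk}_Y(f)+\mathrm{rk}_Y(g),\qquad \mathrm{rk}_Y(fg)\le \mathrm{rk}_Y(f)\,\mathrm{rk}_Y(g).$$
For every $Y$, terms have rank $1$ and $E^D_j$ has rank at most $|D|+1$.

**Tensor networks and ATDD.** A *tree tensor network* (TTN) respecting $T$ assigns a dimension $d_t\ge1$ to each node, with dimension $1$ at the root. A leaf $t$ holds two vectors of $\mathbb Q^{d_t}$, one for each value of its variable. A node $t$ with children $t_1,t_2$ holds a bilinear map $\mathbb Q^{d_{t_1}}\times\mathbb Q^{d_{t_2}}\to\mathbb Q^{d_t}$. The network is evaluated bottom-up. Its *width* is $\max_t d_t$ and its *size* is its number of coefficients. Running times are measured in bits.

The following *elementary operations* take polynomial time on a common vtree:

- Sums and differences are computed by direct sums, and widths add.
- Products are computed by Kronecker products, and widths multiply.
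- We obtain $f\langle\tau\rangle$ by editing leaves, and $f[\tau]$ on $T\setminus D$ by contracting these leaves away. The width does not grow.
- Terms have networks of width $1$, and $E_j^D$ has one of width at most $|D|+1$.
- Models are counted by evaluating with the sum of the two vectors at each leaf.

A TDD or a structured d-DNNF, and hence an SDD, becomes a TTN on the same vtree by smoothing it and reading $\vee,\wedge$ as $+,\times$; see [8, Propositions 3.4 and 3.5].

**Theorem 1** (de Colnet and Szeider [8, Proposition 3.1, Theorems 4.2, 4.3, 4.6 and 6.2]). *Let $f$ be a Boolean function and $T$ a vtree.*

1. *Every TTN for $f$ respecting $T$ has $d_t\ge\mathrm{rk}_{X_t}(f)$ at every node. There is a distinguished such TTN $A(f,T)$, the ATDD of $f$, for which equality holds everywhere if $f\ne0$.*
2. *$A(f,T)$ can be computed in polynomial time from any TTN for $f$ respecting $T$.*
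3. *Given $A(f,T)$ and a vtree $T'$, one can compute $A(f,T')$ in time polynomial in the input and the output.*

For $f=0$ we take all dimensions to be $1$ and all coefficients to be $0$. The coefficients of an ATDD come from reduced echelon forms of $0/1$ matrices, so their bit length is polynomial in the width.

The next bound is standard; see [6, Theorem 3.15].

**Lemma 2.** *If $f$ has a TTN of width $w$ respecting $T$, then $\mathrm{rk}_Y(f)\le w^{\lambda_T(Y)}$ for every $Y\subseteq X$.*

*Proof.* Expand the value of the network as a sum over one index per edge. Fix the indices on $\lambda_T(Y)$ edges that disconnect $Y$ from $X\setminus Y$. The remaining sum factors over the components, so it is a function of $Y$ times a function of $X\setminus Y$. There are at most $w^{\lambda_T(Y)}$ ways to fix these indices. ∎

**Expanders.** Let $G_j=(\mathbb Z/2^j\mathbb Z)^2$. Let $\pi_0,\dots,\pi_4$ be the permutations of $G_j$ that map $(a,b)$ respectively to
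$$(a,b),\quad(a,a+b),\quad(a,a+b+1),\quad(a+b,b),\quad(a+b+1,b).$$
They commute with the reduction $G_{j+1}\to G_j$.

**Theorem 3** (Gabber and Galil [10]). *Let $\delta=(2-\sqrt3)/4$. Every $S\subseteq G_j$ satisfies*
$$\Big|\bigcup_{i=0}^4\pi_i(S)\Big|\ge|S|+\delta|S|\Big(1-\frac{|S|}{|G_j|}\Big).$$

## 3 Sliced Decision Diagrams

The *slices* of a Boolean function $f$ are the functions $f_s=f\cdot E_s$ for $0\le s\le n$. A *schedule* is a sequence $\mathcal S=(T_0,\dots,T_n)$ of vtrees over $X$. A *sliced diagram* for $f$ respecting $\mathcal S$ is a sequence $(A_0,\dots,A_n)$, where $A_s$ is a TTN for $f_s$ respecting $T_s$. Its size is the sum of their sizes, and its width is the maximum of their widths. It is *reduced* if $A_s=A(f_s,T_s)$ for all $s$.

For an integer $r\ge1$, a schedule is *$r$-steady* if $\lambda_{T_s}(Y)\le4$ whenever $|s-s'|\le r$ and $Y$ is a cut of $T_{s'}$.

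Our main theorem attaches a schedule to each vtree, so that the vtree remains the only parameter of the language.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. From a vtree $T$ over $n$ variables, one can compute in polynomial time a schedule $\mathcal S(T)$ whose sliced diagrams have the following properties.*

1. *Every Boolean function has exactly one reduced diagram. It has minimum size, and can be computed in polynomial time from any diagram for that function.*
2. *All queries of [9] are tractable. Binary conjunction and disjunction, negation, singleton forgetting, and conditioning on $O(n/\log n)$ variables take polynomial time, with output respecting $\mathcal S(T)$. Conditioning on any number of variables takes polynomial time, with output respecting an induced schedule.*
3. *Every TDD, SDD, structured d-DNNF or ATDD respecting $T$ can be translated in polynomial time into a diagram respecting $\mathcal S(T)$. The degree of the polynomial depends on $\varepsilon$.*
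4. *For large $n$, there is a CNF formula $F_T$ with at most $n$ clauses that compiles bottom-up in polynomial time, in any clause order, into a diagram of width at most $4(n+1)$. On every vtree, every TTN over any field and every structured DNNF for $F_T$ has size $2^{\Omega(n^{1-\varepsilon})}$. If $T$ is linear or complete, this bound is $2^{\Omega(n)}$.*

The rest of this section constructs $\mathcal S(T)$. Item 1 is Theorem 10, item 2 follows from Proposition 7 and Theorems 8 and 9, item 3 is Theorem 12, and item 4 consists of Theorems 11 and 13. For $n$ below a constant depending on $\varepsilon$, we use the schedule $(T,\dots,T)$, which is $r$-steady for all $r$. We therefore assume that $n$ is large when discussing $\mathcal S(T)$.

**Hierarchies.** A *$c$-hierarchy of depth $m$* for $T$ is a family of nonempty sets $Y_v$, indexed by the binary strings of length at most $m$, such that:

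- the empty string indexes $X$;
- $Y_v$ is the disjoint union of $Y_{v0}$ and $Y_{v1}$ whenever $v$ has length less than $m$;
- $\lambda_T(Y_v)\le c$ for all $v$.

The *level* of $Y_v$ is the length of $v$.

**Lemma 5** $(\star)$. *There is a constant $c=c(\varepsilon)$ such that, given $T$, one can compute in polynomial time a $c$-hierarchy of odd depth $m$ for which $N:=2^m$ satisfies $N\le n/10$ and $N=\Omega(n^{1-\varepsilon})$. If $T$ is linear or complete, one can take $c=2$ and $N>n/40$.*

The proof approximately halves a set and its boundary in $T$ at the same time. This keeps boundaries from accumulating along the recursion.

**Merging the two halves.** Fix this hierarchy and write $m=2h+1$. For $j\le h$, encode $u\in G_j$ as a string $\bar u$ of $2j$ bits by interleaving its two coordinates, least significant bits first. Set
$$L_{j,u}=Y_{0\bar u},\qquad R_{j,u}=Y_{1\bar u},\qquad P^i_{j,u}=L_{j,u}\cup R_{j,\pi_i(u)}.$$
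For $j<h$, the set $L_{j,u}$ is the disjoint union of the sets $L_{j+1,u'}$ over the four lifts $u'$ of $u$, and likewise for $R$. Since $\pi_i$ maps the lifts of $u$ bijectively to those of $\pi_i(u)$, the same holds for $P^i$. Moreover, $P^i_{0,0}=X$.

For $0\le i\le4$ and $0\le j\le h$, build a vtree $Z^i_j$ from the root down:

1. For each $l<j$, split each $P^i_{l,u}$ into its four parts $P^i_{l+1,u'}$, using two binary levels.
2. Split each $P^i_{j,u}$ into $L_{j,u}$ and $R_{j,\pi_i(u)}$.
3. Follow the hierarchy down to level $m$.
4. Arrange each set $Y_v$ of level $m$ as $T\setminus(X\setminus Y_v)$.

The remaining choices are made by a fixed rule, so that $Z^i_0$ does not depend on $i$.

**Lemma 6.**

1. *Every cut $Y$ of $Z^i_j$ has $\lambda_T(Y)\le4c$.*
2. *For $j<h$, every cut of either of $Z^i_j$ and $Z^i_{j+1}$ is a union of at most four cuts of the other.*
3. *Every cut of $Z^i_h$ is a union of sets $P^i_{h,u}$ or is contained in one of them.*

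*Proof.* The cuts of $Z^i_j$ are of three kinds:

- unions of one or two sets $P^i_{l,u}$ with $l\le j$;
- the sets $Y_v$ of level at least $2j+1$;
- the nonempty intersections of a cut of $T$ with a set of level $m$.

Items 1 and 3 follow from this list.

For item 2, note that the sets of level $2j+3$ are cuts of both trees. A cut that occurs only in $Z^i_{j+1}$ is a union of one or two sets $P^i_{j+1,u}$. A cut that occurs only in $Z^i_j$ is a set of level $2j+1$ or $2j+2$. In both cases it is a union of at most four sets of level $2j+3$. ∎

**The schedule.** Concatenate, for $i=0,\dots,4$, the lists
$$Z^i_0,\ Z^i_1,\ \dots,\ Z^i_{h-1},\ Z^i_h,\ Z^i_{h-1},\ \dots,\ Z^i_0.$$
This gives $5m$ entries. Let $r=\lfloor n/(10\log n)\rfloor\ge1$. Give each entry $r$ consecutive positions, and give each of the five entries $Z^i_h$ another $N$ positions. This uses $5mr+5N\le n$ positions. Repeat the last vtree until there are $n+1$ positions. The result is $\mathcal S(T)$.

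**Proposition 7.** *$\mathcal S(T)$ is $\lfloor n/(10\log n)\rfloor$-steady. There are pairwise disjoint intervals $I_i=\{s_i,\dots,s_i+N\}\subseteq\{0,\dots,n\}$ such that $T_s=Z^i_h$ for all $s\in I_i$.*

*Proof.* Two positions at distance at most $r$ belong to the same entry or to consecutive entries. Consecutive entries are equal or satisfy Lemma 6(2). Finally, the entry $Z^i_h$ occupies $r+N\ge N+1$ positions. ∎

## 4 Tractable Transformations

The table compares the languages when inputs and output have the same vtree or schedule. As in [7], CD is conditioning on one variable and SFO is forgetting one variable. A ✓ means polynomial time, and a • means that a superpolynomial blow-up can occur. Branching TDD are defined in Section 7.

| | CD | SFO | ∧BC | ∨BC | ¬C | conditioning on $O(n/\log n)$ variables | conditioning on any term |
|---|---|---|---|---|---|---|---|
| TDD [7], ATDD [8] | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |
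| sliced diagrams on $\mathcal S(T)$ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | • |
| branching TDD | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |

**Theorem 8.** *On any common schedule, sliced diagrams support binary conjunction, binary disjunction and negation in polynomial time. The same holds for model counting, consistency, validity, clausal entailment, implicant checking, equivalence and sentential entailment. Models can be enumerated with polynomial delay.*

*Proof.* The identities
$$(f\wedge g)_s=f_sg_s,\qquad(f\vee g)_s=f_s+g_s-f_sg_s,\qquad(\neg f)_s=E_s-f_s$$
reduce the transformations to elementary operations on $T_s$. A term has the slices $\mathbf 1_\tau E_s$, so it has a small diagram on every schedule.

To count models, add the counts of the slices. Each decision query asks whether a fixed Boolean combination of the inputs, and possibly a term, has no model. To enumerate, extend a partial assignment $\tau$ one variable at a time, and backtrack when $f\wedge\mathbf 1_\tau$ has no model. ∎

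Conditioning mixes different slices, and this is where steadiness is used.

**Theorem 9.** *Let $f$ be given by a diagram of width $w$ respecting an $r$-steady schedule $\mathcal S$, and let $\tau\in2^D$.*

1. *If $|D|\le r$, one can compute in polynomial time a diagram for $f\langle\tau\rangle$ respecting $\mathcal S$, of width at most $(r+1)^2w^4$. Consequently, singleton forgetting and conditioning on $O(r)$ variables take polynomial time on $\mathcal S$.*
2. *For any $D\ne X$, one can compute in polynomial time a diagram for $f[\tau]$ of width at most $w$. It respects the induced schedule $(T_{s+|\tau|}\setminus D)_{0\le s\le n-|D|}$, which is again $r$-steady.*

*Proof.* (1) Put $f_{s'}=0$ for $s'\notin\{0,\dots,n\}$. We claim that
$$(f\langle\tau\rangle)_s=\sum_{j=0}^{|D|}E^D_j\cdot\big(f_{s-j+|\tau|}\big)\langle\tau\rangle. \tag{1}$$
Take an assignment $\alpha$ with $j$ ones in $D$. Only the $j$-th summand can be nonzero at $\alpha$. Overwriting $\alpha$ by $\tau$ gives an assignment with $|\alpha|-j+|\tau|$ ones. So this summand equals $f\langle\tau\rangle(\alpha)$ if $|\alpha|=s$, and $0$ otherwise. This proves (1).

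Every index $s'=s-j+|\tau|$ in (1) satisfies $|s-s'|\le|D|\le r$. By steadiness and Lemma 2, $f_{s'}$ has rank at most $w^4$ at every cut of $T_s$. By Theorem 1, $A(f_{s'},T_s)$ has width at most $w^4$ and can be computed in polynomial time.

Now (1) involves only elementary operations on $T_s$. It has at most $r+1$ summands, each of width at most $(r+1)w^4$. Conditioning on $O(r)$ variables takes a constant number of such rounds. Forgetting follows from $\exists x\,f=f\langle x/0\rangle\vee f\langle x/1\rangle$.

(2) We have $(f[\tau])_s=(f_{s+|\tau|})[\tau]$, so it suffices to condition each network. If $Y$ is a Boolean combination of four cuts of a vtree $T'$, then $Y\setminus D$ is a Boolean combination of at most four cuts of $T'\setminus D$. Hence steadiness is inherited. ∎

The remaining case $D=X$ is evaluation of the diagram.

## 5 Minimization and canonicity

The slices of a function do not depend on its representation, so they can be minimized independently.

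**Theorem 10.** *For every schedule and every Boolean function $f$, there is exactly one reduced diagram for $f$. At a node $t$ of $T_s$, its dimension is $\max(1,\mathrm{rk}_{X_t}(f_s))$. No diagram for $f$ on this schedule has a smaller dimension at any node, so the reduced diagram has minimum size and width. It can be computed in polynomial time from any diagram for $f$ on this schedule.*

*Proof.* In any diagram for $f$, the network $A_s$ computes $f_s$ and respects $T_s$. Apply Theorem 1(1) and (2) for each $s$. Size and width are monotone functions of the dimensions. ∎

## 6 Bottom up compilation

The bottom-up algorithm starts from the constant $1$, conjoins the clauses one at a time, and reduces after each step. By Theorems 8 and 10, its running time is polynomial in $n$, the size of the formula, and the largest width of a reduced intermediate diagram.

We now define $F_T$. For each $u\in G_h$, mark one variable $x_u\in L_{h,u}$ and one variable $y_u\in R_{h,u}$. With $M=4^h$, there are $2M=N$ marked variables. Let $K$ be the set of the other $n-N$ variables.

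For each $i$, choose $\zeta_i\in2^K$ with $|\zeta_i|=s_i$. This is possible because $s_i+N\le n$. Let $C_i$ be the clause over $K$ that is falsified only by $\zeta_i$. Define
$$F_T=\bigwedge_{i=0}^4\ \bigwedge_{u\in G_h}\big(C_i\vee x_u\vee\neg y_{\pi_i(u)}\big)\wedge\big(C_i\vee\neg x_u\vee y_{\pi_i(u)}\big).$$
This formula has $5N\le n/2$ clauses. When $K$ is assigned $\zeta_i$, it says that $x_u=y_{\pi_i(u)}$ for all $u$.

**Theorem 11.** *For every subset $F'$ of the clauses of $F_T$, the reduced diagram of $F'$ respecting $\mathcal S(T)$ has width at most $4(n+1)$. Hence $F_T$ compiles bottom-up in polynomial time in any clause order.*

*Proof.* Let $g_i$ be the conjunction of the two-literal parts of those clauses of $F'$ that contain $C_i$. The $\zeta_i$ are distinct, so
$$F'=1-\sum_{i=0}^4\mathbf 1_{\zeta_i}(1-g_i).$$
The number of ones in any extension of $\zeta_i$ lies in $I_i$. So if $s$ belongs to none of the five intervals, then $F'_s=E_s$, which has rank at most $n+1$ at every cut.

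If $s\in I_i$, then
$$F'_s=E_s\cdot\big(1-\mathbf 1_{\zeta_i}(1-g_i)\big)\qquad\text{and}\qquad T_s=Z^i_h.$$
The marked variables of $P^i_{h,u}$ are exactly $x_u$ and $y_{\pi_i(u)}$. By Lemma 6(3), a cut $Y$ of $T_s$ separates at most one of these pairs. The function $g_i$ is a product with one factor per pair, so $\mathrm{rk}_Y(g_i)\le2$. Therefore $\mathrm{rk}_Y(F'_s)\le(n+1)(1+3)$. ∎

## 7 Comparing sliced diagrams with other data structures

**ATDD and structured DNNF.** We first show that moving from $T$ to $\mathcal S(T)$ costs only a polynomial.

**Theorem 12.** *A TTN of width $w$ that respects $T$ and computes a Boolean function can be translated in polynomial time into a sliced diagram respecting $\mathcal S(T)$, of width at most $(n+1)w^{4c}$.*

*Proof.* By Lemmas 2 and 6(1), the function $f$ has rank at most $w^{4c}$ at every cut of every $T_s$. Compute $A(f,T_s)$ by Theorem 1 and multiply it by $E_s$. ∎

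This covers TDD, SDD, structured d-DNNF and ATDD. It also preserves the compilation result of [7] for CNF formulas of primal or incidence treewidth $k$. On the vtree constructed there, all subformulas have TDD of width $2^{O(k)}$. Bottom-up compilation into sliced diagrams therefore takes time $2^{O(k)}$ times a polynomial.

The converse simulation fails. The proof is the usual best-partition argument for equality.

**Theorem 13.** *Every vtree $T'$ over $X$ has a cut at which the matrix of $F_T$ contains an identity submatrix of order $2^k$, with $k\ge\delta N/64$. Hence every TTN over any field, and every structured DNNF, computing $F_T$ has size $2^{\Omega(N)}$.*

*Proof.* Starting at the root of $T'$, repeatedly move to a child with the most marked variables, until at most $2N/3$ remain. The resulting cut $Y$ contains between $N/3$ and $2N/3$ marked variables. Put
$$S=\{u: x_u\in Y\},\qquad S'=\{u:y_u\in Y\},\qquad k=\max_i|\pi_i(S)\,\triangle\,S'|.$$
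Then $2M/3\le|S|+|S'|\le4M/3$. Since $\pi_0$ is the identity, $|S|$ and $|S'|$ differ by at most $k$.

We show that $k\ge\delta M/32=\delta N/64$. This is clear if $k>M/6$. Otherwise $M/4\le|S|\le3M/4$, and Theorem 3 gives
$$|S|+\frac{3\delta M}{16}\ \le\ \Big|\bigcup_i\pi_i(S)\Big|\ \le\ |S'|+5k\ \le\ |S|+6k,$$
as required.

Choose $i$ attaining the maximum. The cut $Y$ separates exactly $k$ of the disjoint pairs $\{x_u,y_{\pi_i(u)}\}$. Assign $\zeta_i$ to $K$, and $0$ to both variables of every other pair. What remains of $F_T$ is the equality of $k$ variables in $Y$ with $k$ variables outside $Y$. This is the identity submatrix.

It has rank $2^k$ over every field, and the proof of Lemma 2 works over every field. So a TTN respecting $T'$ has width at least $2^k$.

The models of a structured DNNF $C$ respecting $T'$ are a union of $\mathrm{poly}(|C|,n)$ rectangles $A\times B$ with $A\subseteq2^Y$ and $B\subseteq2^{X\setminus Y}$; see [4]. No rectangle of models contains two diagonal entries of the identity submatrix. Hence $|C|\ge2^{\Omega(N)}$. ∎

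By Lemma 5, this completes the proof of Theorem 4. Every function has a TDD of size $2^{O(n)}$, so for linear and complete $T$ the lower bound is optimal up to the constant in the exponent.

**Long terms.** The restriction on conditioning cannot be dropped for $\mathcal S(T)$. Moreover, no schedule with a comparable gain can be asymptotically steadier.

**Proposition 14.**

1. *For some $i$, every diagram for $F_T\langle\zeta_i\rangle$ respecting $\mathcal S(T)$ has width $2^{\Omega(N)}$.*
2. *If $f$ has a diagram of width $w$ on an $r$-steady schedule, then $A(f,T_0)$ has width at most $(n+1)\,w^{4^{\lceil n/r\rceil}}$. So if $w$ is polynomial in $n$ and all ATDD of $f$ have size $2^{n^{\Omega(1)}}$, then $r=O(n/\log n)$.*

*Proof.* (1) Take $Y$, $i$ and $k$ from the proof of Theorem 13 applied to $T'=T_N$, and consider slice $N$ of $F_T\langle\zeta_i\rangle$. Set the unseparated pairs to $0$, and fix an assignment of $K$ with $N-2\lfloor k/2\rfloor$ ones. The assignments of the separated variables with $\lfloor k/2\rfloor$ ones on each side index an identity submatrix of order $\binom{k}{\lfloor k/2\rfloor}$.

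(2) Move from position $0$ to position $s$ in at most $\lceil n/r\rceil$ steps of length at most $r$. At each step, a cut of the current vtree is a Boolean combination of at most four cuts of the next one. Hence $\lambda_{T_s}(Y)\le4^{\lceil n/r\rceil}$ for every cut $Y$ of $T_0$. Apply Lemma 2 and add up the slices. ∎

**Inside structured d-DNNF.** Over TDD, an exponential gain is possible without rational coefficients and without restricting conditioning.

Let $b=\lceil\log n\rceil$, $q=2^b$ and $p=\lfloor n/b\rfloor$. List the variables in the left-to-right order of $T$, and group the first $pb$ of them into *words* $W_0,\dots,W_{p-1}$ of $b$ variables each.

A *branching TDD* of depth $d\le p$ for $f$ is a complete $q$-ary decision tree of depth $d$. Each internal node queries a word that is not queried above it. The leaf reached by the answers $\tau$ holds a TDD $C_\tau$ respecting $T$ and computing $f\wedge\mathbf 1_\tau$. The size of the diagram is $\sum_\tau(n+|C_\tau|)$, where $|C_\tau|$ is the TDD size of [7].

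The leaves have disjoint sets of models, so their disjunction is a structured d-DNNF respecting $T$. The diagrams of depth $0$ are the TDD.

**Theorem 15** $(\star)$. *For every vtree $T$, the branching TDD respecting $T$ have the following properties.*

1. *A polynomial-time algorithm turns any diagram for $f$ into one of minimum size that depends only on $f$ and $T$. Ties between diagrams of minimum size are broken by a fixed rule.*
2. *All queries of [9] are tractable. Binary conjunction and disjunction, negation, singleton forgetting and conditioning on any term take polynomial time, with output respecting $T$.*
3. *Some function has a diagram of size $O(n^3)$, while its OBDD and TDD have size $2^{\Omega(n/\log n)}$ for every order and vtree.*

Minimization is tractable because a query has at least as many answers as there are words. The number of partial assignments to examine is then polynomial in the number of leaves.

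## 8 Conclusion

Canonical minimal forms, apply, model counting, and conditioning or forgetting a variable do not require all assignments to share one vtree. A vtree that changes slowly with the Hamming weight keeps them, and gives an exponential gain over TDD, structured DNNF and ATDD.

Two questions remain. First, we do not know whether a canonical language can simulate ATDD on a given vtree, be exponentially more succinct, and keep all these operations together with conditioning on arbitrary terms in a fixed structure. Second, our polynomial bounds have large degrees and we have not tested the construction experimentally. Theorems 8, 9 and 10 hold for every steady schedule, so a compiler could try to adapt the schedule to its input.

## References

[1] C. Berkholz, M. Micun, I. Razgon. Restructuring Tree Decision Diagrams. arXiv:2609.21842, 2026.

[2] B. Bollig, I. Wegener. Complexity theoretical results on partitioned (nondeterministic) binary decision diagrams. *Theory of Computing Systems* 32, 1999.

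[3] S. Bova. SDDs are exponentially more succinct than OBDDs. AAAI 2016.

[4] S. Bova, F. Capelli, S. Mengel, F. Slivovsky. Knowledge compilation meets communication complexity. IJCAI 2016.

[5] Y. Breitbart, H. Hunt III, D. Rosenkrantz. On the size of binary decision diagrams representing Boolean functions. *Theoretical Computer Science* 145, 1995.

[6] W. Buczyńska. The Hackbusch conjecture on tensor formats – part two. arXiv:1802.00222, 2018.

[7] F. Capelli, Y. Choi, S. Mengel, M. Muñoz, G. Van den Broeck. A canonical generalization of OBDD. arXiv:2604.05537, 2026.

[8] A. de Colnet, S. Szeider. Factor Rank: A Canonical Algebraic Generalization of Tree Decision Diagrams. AAAI 2027; arXiv:2611.10842.

[9] A. Darwiche, P. Marquis. A knowledge compilation map. *Journal of Artificial Intelligence Research* 17, 2002.

[10] O. Gabber, Z. Galil. Explicit constructions of linear-sized superconcentrators. *Journal of Computer and System Sciences* 22, 1981.

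[11] J. Gergov, C. Meinel. Efficient Boolean manipulation with OBDD's can be extended to FBDD's. *IEEE Transactions on Computers* 43, 1994.

[12] D. Mehta, V. Raghavan. Decision tree approximations of Boolean functions. *Theoretical Computer Science* 270, 2002.

[13] A. Narayan, J. Jain, M. Fujita, A. Sangiovanni-Vincentelli. Partitioned ROBDDs – a compact, canonical and efficiently manipulable representation for Boolean functions. ICCAD 1996.

[14] D. Sieling, I. Wegener. Graph driven BDDs – a new data structure for Boolean functions. *Theoretical Computer Science* 141, 1995.

[15] G. Van den Broeck, A. Darwiche. On the role of canonicity in knowledge compilation. AAAI 2015.

[16] I. Wegener. *Branching Programs and Binary Decision Diagrams*. SIAM, 2000.

## Appendix

### A Proof of Lemma 5

**Claim.** *Let $c\ge80$, and let $Y\subseteq X$ satisfy $|Y|\ge c$ and $\lambda_T(Y)\le c$. In polynomial time, one can partition $Y$ into two sets that each have $\lambda_T\le c$ and size at least $(1/2-20/c)|Y|$.*

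*Proof.* By a minimum cut computation, find a set $U$ of nodes of $T$ whose leaves are exactly $Y$ and whose edge boundary $\partial U$ has at most $c$ edges. Define two weights on the nodes of $T$:

- $\alpha(t)=1/|Y|$ if $t$ is a leaf in $Y$, and $\alpha(t)=0$ otherwise;
- $\beta(t)$ is $1/c$ times the number of edges of $\partial U$ incident to $t$ if $t\in U$, and $\beta(t)=0$ otherwise.

The totals are $\alpha(T)=1$ and $\beta(T)\le1$. Every node has combined weight $\alpha(t)+\beta(t)\le4/c$.

Process the non-root nodes bottom-up. Delete the edge above $t$ if the component currently rooted at $t$ has combined weight at least $8/c$. The total combined weight is at most $2$, so at most $c/4$ edges are deleted. Each final component consists of its top node and at most two pieces of combined weight less than $8/c$. So it has combined weight at most $20/c$.

Introduce a variable $z_B\in[0,1]$ for each component $B$, subject to
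$$\sum_Bz_B\,\alpha(B)=\tfrac12,\qquad\sum_Bz_B\,\beta(B)=\tfrac12\beta(T).$$
This polytope contains $(1/2,\dots,1/2)$. Compute one of its vertices. As there are two equations, at most two coordinates are fractional. Rounding them to a nearest integer changes each sum by at most $2\cdot\frac12\cdot\frac{20}c=\frac{20}c$.

For $e\in\{0,1\}$, let $V_e$ be the union of the components with rounded value $e$. Then
$$\alpha(V_e)\ge\tfrac12-\tfrac{20}c,\qquad\beta(V_e)\le\tfrac12+\tfrac{20}c.$$
The leaves in $U\cap V_0$ and those in $U\cap V_1$ partition $Y$ into sets of the required sizes.

An edge leaving $U\cap V_e$ is either a deleted edge or an edge of $\partial U$ whose end in $U$ lies in $V_e$. The number of such edges is at most
$$\frac c4+c\,\beta(V_e)\le\frac{3c}4+20\le c.\qquad∎$$

Choose an integer $c\ge80$ such that $\gamma:=1/2-20/c\ge2^{-1/(1-\varepsilon)}$. Let $m$ be the largest odd integer with $\gamma^mn\ge c$. Apply the claim recursively, starting from $X$. Sets of level $l\le m$ have size at least $\gamma^ln\ge c$, so the recursion reaches depth $m$.

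We have $2^m\le\gamma^{-m}\le n/c\le n/10$. By maximality, $\gamma^{-(m+2)}>n/c$, and therefore $2^{m+2}>(n/c)^{1-\varepsilon}$. The claim is applied fewer than $n$ times.

If $T$ is linear or complete, let $m$ instead be the largest odd integer with $2^m\le n/10$, so that $2^m>n/40$. For a complete vtree, use its own cuts. For a linear vtree, order the variables along its spine and repeatedly halve intervals. An interval is a cut or a difference of two cuts, so it has $\lambda_T\le2$. ∎

### B Proof of Theorem 15

We use two known results. By [7], TDD on a common vtree support apply, negation and conditioning, and every function has a canonical TDD of minimum size. By [1, Corollary 14], this TDD can be computed from a structured d-DNNF in time polynomial in the input and the output.

**Minimization.** We use dynamic programming over partial assignments, as is standard for decision trees [12]. Let the input have size $S$. A diagram of minimum size has a depth $d$ with $q^d\le S$, and each of its leaves contributes at most $S$ to the size.

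Fix $d\le p$ with $q^d\le S$. Since $p\le q$, the number of assignments of at most $d$ words is at most
$$(1+pq)^d\le q^{3d}\le S^3.$$

If $\tau$ assigns exactly $d$ words, let $\mathrm{cost}_d(\tau)$ be $n$ plus the size of the canonical TDD of $f\wedge\mathbf 1_\tau$, or $\infty$ if this exceeds $S$. To compute it, conjoin every leaf of the input with $\mathbf 1_\tau$. This gives a structured d-DNNF for $f\wedge\mathbf 1_\tau$. Run the algorithm of [1] on it, and stop after the polynomial time that suffices for outputs of size at most $S$.

If $\tau$ assigns fewer than $d$ words, put
$$\mathrm{cost}_d(\tau)=\min_W\sum_{\sigma\in2^W}\mathrm{cost}_d(\tau\times\sigma),$$
where $W$ ranges over the words not assigned by $\tau$.

Choose the least $d$ that minimizes the cost of the empty assignment. Build the tree from the root down, always querying the leftmost word that attains the minimum. Put canonical TDD at the leaves.

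The threshold $S$ excludes no diagram of minimum size. So at each step, the choices attaining the minimum are exactly those that extend the previous choices to a diagram of minimum size. Hence the output has minimum size and depends only on $f$ and $T$.

**Transformations and queries.** For apply, take diagrams of depths $d$ and $d'$. Below each leaf of the first tree, run the second tree, skipping words whose value is already known. Add queries to unused words until all paths have length $\min(d+d',p)$. The new tree has at most $q^dq^{d'}$ leaves, which is polynomial in the input sizes. Each new leaf $\tau$ determines one leaf of each input. Combine their TDD by apply and conjoin the result with $\mathbf 1_\tau$.

For negation, replace each $C_\tau$ by $\neg C_\tau\wedge\mathbf 1_\tau$.

To condition on $\sigma\in2^D$, build a tree of the same depth that simulates the old one, overwriting each answer by $\sigma$ before following it. A new leaf $\tau$ then corresponds to an old leaf $\tau'$. On extensions of $\tau$, the function $f\langle\sigma\rangle$ agrees with $C_{\tau'}\langle\sigma\rangle$. The latter has a TDD on $T$, obtained by replacing the literals over $D$ with constants. Conjoin this TDD with $\mathbf 1_\tau$ and place it at the new leaf.

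Singleton forgetting follows from conditioning and disjunction. Models are counted leaf by leaf, and the other queries follow as in Theorem 8.

**Separation.** We use a version of the indirect storage access function [5]. Let $x_0,\dots,x_{n-1}$ be the variables in the order of $T$, and let $\mathrm{val}(W)$ be the number written in binary in the word $W$. Put
$$j=\mathrm{val}(W_0)\bmod p,\qquad \ell=\mathrm{val}(W_j)\bmod n,\qquad f=x_\ell.$$
Query $W_0$ and then $W_j$, or $W_1$ if $j=0$. At each of the $q^2\le4n^2$ leaves, $f\wedge\mathbf 1_\tau$ is a term or $0$. So the diagram has size $O(n^3)$.

For large $n$, every vtree has a cut $Y$ with $p/4<|Y|\le p/2$, and every variable order has such a prefix. Since $p-1>|Y|$, some word $W_j$ with $j\ne0$ is disjoint from $Y$. Fix $W_0$ to the value $j$.

Two distinct assignments of $Y\setminus W_0$ differ at some variable $x_\ell$, and setting $W_j$ to $\ell$ distinguishes them. Thus assigning $Y$ yields at least $2^{p/4-b}=2^{\Omega(n/\log n)}$ distinct subfunctions of $f$. An OBDD or a TDD needs a node for each nonzero one [7, 16]. ∎
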